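# Rigidity of Stable KKT Indices and Metric Regularity of the Optimal Set Mapping in Convex Semi-Infinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study convex semi-infinite programs with a compact metric index set and finite-valued, possibly nonsmooth data, under continuous perturbations of the right-hand side. Cánovas et al. (J. Optim. Theory Appl. 139:485–500, 2008) proved that the extended Nürnberger condition (ENC) stabilizes the index sets in the KKT conditions, so that points close to the solution are optimal for nearby parameters. Assuming only the Slater condition, we determine all programs in which this happens in a locally uniform way. They are exactly the programs whose optimal set mapping is metrically regular. They are also exactly those whose nearby minimal KKT subsystems are, locally and in suitable linear coordinates, Bellman systems of controlled Markov chains. The regularity modulus is computed from the nominal data. The key is a rigidity theorem: a minimal KKT relation with $k$ constraints that persists on an open set forces the functions involved to depend locally on only $k$ linear forms. It follows that ENC is necessary and sufficient for the optimal set mapping to be locally a linear projection, up to a bi-Lipschitz change of the parameter. For differentiable data and finitely many constraints, the Bellman structure also characterizes locally uniform weak sharp minimality.

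**Keywords** Convex semi-infinite programming · KKT conditions · Metric regularity · Inverse optimization · Bellman equation

## 1 Introduction

This paper identifies the convex programs in which a small displacement of an optimal solution can always be produced by a uniformly small change of the right-hand side. We work with the model of [1, 2],

$$\mathrm P(c,b)\qquad \operatorname{Inf}\ f(x)+\langle c,x\rangle\quad\text{s.t.}\quad g_t(x)\le b_t,\ t\in T. \tag{1}$$

Here $T$ is a nonempty compact metric space, the functions $f,g_t:\mathbb R^n\to\mathbb R$ are convex, and $g_t(x)$ is jointly continuous in $(t,x)$. The parameters are $c\in\mathbb R^n$ and $b\in C(T,\mathbb R)$. We use the supremum norm on $C(T,\mathbb R)$ and an arbitrary norm on $\mathbb R^n$, with dual norm $\|\cdot\|_*$.

Let $\mathcal F(b)$ and $\mathcal F^*(c,b)$ be the feasible and optimal sets of (1). Throughout, we fix $(\bar c,\bar b)$ and $\bar x\in\mathcal F^*(\bar c,\bar b)$, and put

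$$\widetilde{\mathcal F}(b):=\mathcal F^*(\bar c,b),\qquad \widetilde{\mathcal G}(x):=\{b\mid x\in\widetilde{\mathcal F}(b)\}.$$

Thus $\widetilde{\mathcal G}(x)$ solves the inverse problem of finding the right-hand sides that make $x$ optimal.

A multifunction $\mathcal M$ between normed spaces has the *Aubin property* at a point $(\bar y,\bar z)$ of its graph if there are $\kappa\ge0$ and neighborhoods $U$ of $\bar y$ and $V$ of $\bar z$ such that

$$d(z,\mathcal M(y'))\le\kappa\|y-y'\|\quad\text{for all } y,y'\in U,\ z\in\mathcal M(y)\cap V, \tag{2}$$

where $d(z,\emptyset)=+\infty$. This is equivalent to the *metric regularity* of $\mathcal M^{-1}$, and the infimum of such $\kappa$ is the modulus $\operatorname{reg}\mathcal M^{-1}(\bar z\mid\bar y)$; see [3].

Most stability results concern the dependence of solutions on parameters; see [2, 4] for model (1) and [5–7] for other models. In particular, [2] introduced a sufficient condition for the Aubin property of $\mathcal F^*$, later called the *extended Nürnberger condition* (ENC). For linear programs it is Nürnberger's condition [8], and it is also necessary. For convex programs it is not necessary [1, Example 3.1].

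Cánovas, Hantoute, López and Parra [1] found that ENC also controls the inverse mapping. It makes the minimal KKT index sets persist when the point moves, and it makes $\widetilde{\mathcal G}$ lower semicontinuous. Their work suggests two questions. Which convex programs have such stable indices? And which stability property does ENC characterize? We answer both, without differentiability assumptions.

- Under the Slater condition, stability of the indices is equivalent to the metric regularity of $\widetilde{\mathcal F}$. It holds if and only if each nearby minimal KKT subsystem is locally the Bellman system of a controlled Markov chain, in linear coordinates that depend on the subsystem. Uniqueness of the solution is not required, and the modulus has an explicit formula (Theorem 4.1).
- ENC holds if and only if both $\mathcal F^*$ and $\widetilde{\mathcal G}$ have the Aubin property (Theorem 5.2). In that case, a local bi-Lipschitz change of the parameter reduces $\widetilde{\mathcal F}$ to the solution mapping of a finite linear program (Theorem 5.1).

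The main step is Theorem 3.1, which derives a linear structure from the mere persistence of a KKT relation. To our knowledge, this rigidity and the resulting characterizations are new.

Several ingredients have antecedents. Least elements of inequality systems were studied by Cottle and Veinott [9]. Linear changes of variables that reveal an M-matrix belong to the theory of hidden Minkowski matrices [10, 11], and Step 3 in the proof of Theorem 3.1 is a convex counterpart of that idea. Convex monotone maps are treated as dynamic programming operators in [12]. For finitely many smooth functions, persistence of positive dependence is the CPLD condition of Qi and Wei [13]. Conditions of that type give Lipschitz properties of solution mappings [14]. Theorem 3.1 shows what such persistence means for convex data.

Section 2 contains the definitions and preliminary results. Section 3 proves the rigidity theorem, and Sect. 4 applies it to the metric regularity of $\widetilde{\mathcal F}$. Section 5 deals with ENC. Section 6 gives sharper results for finitely many constraints.

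## 2 Preliminaries

### 2.1 Notation and Basic Facts

We write co, cone and span for the convex, convex conical and linear hulls, with $\operatorname{cone}\emptyset=\{0_n\}$. Assuming that the label $0$ is not in $T$, we put

$$g_0:=f+\langle\bar c,\cdot\rangle .$$

The function $t\mapsto g_t(x)$ on $T$ is denoted by $g(x)$. For $x\in\mathcal F(b)$ and $\delta\ge0$, let

$$T_b(x):=\{t\in T\mid g_t(x)=b_t\},\qquad T^\delta:=\{t\in T\mid g_t(\bar x)\ge\bar b_t-\delta\}.$$

Thus $T^0$ is the nominal active set. The parameter $b$ satisfies the *Slater constraint qualification* (SCQ) if $g(x^0)<b$ on $T$ for some $x^0$. Such parameters form an open set.

We repeatedly use the following consequence of [15, Theorem 24.5].

**(C)** If $t^r\to t$, $x^r\to x$ and $a^r\in\partial g_{t^r}(x^r)$, then $\{a^r\}$ is bounded and its cluster points belong to $\partial g_t(x)$.

The same holds for any single finite convex function. In particular, $g$ is Lipschitz on bounded sets, and an open set containing $\partial g_t(x)$ contains $\partial g_{t'}(x')$ for all $(t',x')$ near $(t,x)$.

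**Definition 2.1** [1, Definition 4.1] A set $D\subset T$ is *quasi-KKT* at $x\in\mathbb R^n$ if

$$0_n\in\partial g_0(x)+\operatorname{cone}\Big(\bigcup_{t\in D}\partial g_t(x)\Big).$$

By Carathéodory's theorem, every quasi-KKT set contains a minimal one, and minimal ones have at most $n$ elements.

**Lemma 2.1** [1, Lemma 2.1] *Let $x\in\mathcal F(b)$. If $T_b(x)$ is quasi-KKT at $x$, then $x\in\widetilde{\mathcal F}(b)$. If $b$ satisfies SCQ, the two statements are equivalent.*

We call a family of convex functions *critical* at $x$ if $0_n$ lies in the convex hull of the union of their subdifferentials at $x$. It is *minimally critical* if, in addition, no proper subfamily is critical at $x$. We apply these terms to a set $I\subset T\cup\{0\}$ through the family $(g_t)_{t\in I}$.

**Lemma 2.2** *Let $\bar b$ satisfy SCQ. There are $\delta_0>0$, an open ball $U_0$ centered at $\bar x$, and $e\in\mathbb R^n$ such that*

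$$\langle a,e\rangle\le-1\quad\text{for all } a\in\partial g_t(x),\ t\in T^{\delta_0},\ x\in U_0. \tag{3}$$

*Moreover:*

(i) *No set $D\subset T^{\delta_0}$ is critical at a point $x\in U_0$. Such a set is (minimal) quasi-KKT at $x$ if and only if $D\cup\{0\}$ is (minimally) critical at $x$.*

(ii) *Let $x^r\to x$ in $U_0$ and $t_i^r\to t_i$ in $T^{\delta_0}$ for $i=1,\dots,k$, where $k\ge0$. If $\{t_1^r,\dots,t_k^r\}$ is quasi-KKT at $x^r$ for every $r$, then $\{t_1,\dots,t_k\}$ is quasi-KKT at $x$.*

*Proof* Take $x^0$ and $\gamma>0$ with $g(x^0)\le\bar b-2\gamma$, and put $e:=(x^0-\bar x)/\gamma$. The subgradient inequality gives $\langle a,e\rangle\le-2$ for $a\in\partial g_t(\bar x)$ and $t\in T^0$. Now (3) follows from (C) and the compactness of $T$.

By (3), a vanishing convex combination of the subgradients in question must give positive weight to $\partial g_0(x)$. This proves (i). For (ii), pass to the limit in these convex combinations, using (C). □

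### 2.2 ENC and Stability Notions

**Definition 2.2** ENC holds at $(\bar x,(\bar c,\bar b))$ if $\bar b$ satisfies SCQ and every subset of $T^0$ that is quasi-KKT at $\bar x$ has at least $n$ elements.

**Theorem 2.1** [2, Lemma 5 and Theorem 10] *The mapping $\mathcal F^*$ has the Aubin property at $((\bar c,\bar b),\bar x)$ if and only if it is single-valued and Lipschitz near $(\bar c,\bar b)$. ENC implies these properties.*

The mapping $\widetilde{\mathcal G}$ is *lower semicontinuous* (lsc) at a point $(x,b)$ of its graph if $d(b,\widetilde{\mathcal G}(x'))\to0$ as $x'\to x$. We also need a uniform version, in which no rate is prescribed.

**Definition 2.3** The mapping $\widetilde{\mathcal G}$ is *uniformly lsc around* $(\bar x,\bar b)$ if there are neighborhoods $U$ of $\bar x$ and $V$ of $\bar b$ with the following property. For every $\varepsilon>0$ there is $\eta>0$ such that $d(b,\widetilde{\mathcal G}(x'))<\varepsilon$ whenever $x,x'\in U$, $\|x-x'\|<\eta$ and $b\in\widetilde{\mathcal G}(x)\cap V$.

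**Definition 2.4** The *KKT indices are stable* at $(\bar x,\bar b)$ if there are $\delta>0$ and a neighborhood $U$ of $\bar x$ such that every $D\subset T^\delta$ that is quasi-KKT at one point of $U$ is quasi-KKT at all points of $U$.

### 2.3 Bellman Systems

**Definition 2.5** Convex functions $h_0,\dots,h_k:\mathbb R^n\to\mathbb R$ form a *Bellman system* at $\hat x$ if there are linearly independent vectors $\ell_1,\dots,\ell_k\in\mathbb R^n$ and nonempty compact sets $A_i\subset\mathbb R\times(0,+\infty)^k$ such that, for all $x$ near $\hat x$,

$$h_i(x)=\max_{(\rho,q)\in A_i}\Big\{\rho+\sum_{j\ne i}q_j\,(y_j-y_i)\Big\},\qquad i=0,\dots,k. \tag{4}$$

Here $y_j:=\langle\ell_j,x\rangle$ for $j=0,\dots,k$, with $\ell_0:=0_n$. For $k=0$, the condition says that $h_0$ is locally constant.

The right-hand side of (4) is the Bellman operator of a controlled continuous-time Markov chain with states $0,\dots,k$, action sets $A_i$, reward rates $\rho$ and transition rates $q_j$. For $i\ge1$, the constraint $h_i(x)\le\beta_i$ locally reads

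$$y_i\ge\max_{(\rho,q)\in A_i}\frac{\rho-\beta_i+\sum_{j\ne0,i}q_jy_j}{\sum_{j\ne i}q_j}.$$

The weights of the $y_j$ add up to less than one. These are therefore the inequalities of a discounted decision process (see [16]), with discount factors depending on the action. The objective $h_0$ is strictly increasing in each of $y_1,\dots,y_k$.

With a Bellman system we associate the convex cones

$$C_i:=\Big\{\sum_{j\ne i}q_j(\ell_j-\ell_i)\ \Big|\ q_j>0\text{ for all }j\neq i\Big\},\qquad i=0,\dots,k.$$

They are open in $\mathbb R^n$ when $k=n$.

**Lemma 2.3** *In a Bellman system at $\hat x$, one has $\partial h_i(x)\subset C_i$ for all $x$ near $\hat x$. For every choice of $a_i\in C_i$, the solutions $\lambda\in\mathbb R^{k+1}$ of $\sum_i\lambda_ia_i=0_n$ are the multiples of one vector with positive components. In particular, the system is minimally critical at all points near $\hat x$, and $\operatorname{span}\{a_0,\dots,a_k\}=\operatorname{span}\{\ell_1,\dots,\ell_k\}$.*

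*Proof* The inclusion follows from the formula for the subdifferential of a maximum over a compact set.

Write $a_i=\sum_{j=0}^kq_{ij}\ell_j$, where $Q=(q_{ij})$ has positive off-diagonal entries and zero row sums. The equation $\sum_i\lambda_ia_i=0_n$ says that the components $1,\dots,k$ of $\lambda^\top Q$ vanish. Because the row sums are zero, this is equivalent to $\lambda^\top Q=0$. Now apply the Perron–Frobenius theorem to $I+\varepsilon Q$, which is a positive stochastic matrix for small $\varepsilon>0$. □

The normalized multipliers are thus the stationary distribution of the chain with generator $Q$.

## 3 Rigidity of Persistent KKT Relations

This section shows that Bellman systems are the only minimally critical convex families that remain critical on a neighborhood. We need two elementary lemmas. The first is a standard property of M-matrices.

**Lemma 3.1** *Let $m_{ij}$, $0\le i\le k$, $1\le j\le k$, be real numbers with $m_{ij}>0$ for $i\ne j$. Suppose that there are $\lambda_1,\dots,\lambda_k\ge0$ with $m_{0j}+\sum_{i=1}^k\lambda_im_{ij}=0$ for all $j$. If $y\in\mathbb R^k$ satisfies $\sum_jm_{ij}y_j\le0$ for $i=1,\dots,k$, then $y\ge0$. In particular, the matrix $(m_{ij})_{i,j\ge1}$ is nonsingular.*

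*Proof* Suppose that $J:=\{j\mid y_j<0\}$ is nonempty, and put $\gamma_j:=\sum_{i\in J}\lambda_im_{ij}$. The inequalities give $\sum_j\gamma_jy_j\le0$. However, $\gamma_j\ge0$ for $j\notin J$, while $\gamma_j\le-m_{0j}<0$ for $j\in J$. Hence $\sum_j\gamma_jy_j>0$, a contradiction. For the last assertion, apply the first to $\pm y$ with $y$ in the kernel. □

**Lemma 3.2** *Let $B$ and $B'$ be open balls in finite-dimensional spaces, with $B'$ centered at the origin. Let $\phi:B\times B'\to\mathbb R$ be convex, and suppose that $\phi(\beta,\cdot)$ is affine for each $\beta$. Then $\phi(\beta,w)-\phi(\beta,0)$ is a linear function of $w$ that does not depend on $\beta$.*

*Proof* A mollification $\phi_\varepsilon$, defined on a product of slightly smaller balls, is smooth, convex and affine in $w$. Its Hessian is positive semidefinite with zero $ww$ block, so its mixed block vanishes too. Hence $\nabla_w\phi_\varepsilon$ is constant, and $\phi_\varepsilon(\beta,w)-\phi_\varepsilon(\beta,0)$ does not depend on $\beta$. Let $\varepsilon\to0$. □

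**Theorem 3.1** *Let $h_0,\dots,h_k:\mathbb R^n\to\mathbb R$ be convex functions forming a minimally critical family at $\hat x$. The following conditions are equivalent:*

(i) *The family is critical at every point of a neighborhood of $\hat x$.*

(ii) *There is a $k$-dimensional subspace $E$ such that $\partial h_i(x)\subset E$ for all $i$ and all $x$ near $\hat x$.*

(iii) *The family is a Bellman system at $\hat x$.*

*Proof* For $k=0$, each condition says that $h_0$ is locally constant. Let $k\ge1$. Lemma 2.3 gives (iii) ⇒ (i). We prove the remaining implications in three steps.

*Step 1: a comparison principle.* No proper subfamily is critical at $\hat x$. By separation and (C), there are vectors $z_0,\dots,z_k$ and an open ball $W$ centered at $\hat x$ such that

$$\langle a,z_j\rangle>0\quad\text{whenever } a\in\partial h_i(x),\ i\ne j,\ x\in\overline W. \tag{5}$$

Suppose that the family is critical at $x\in W$. Then $\sum_i\lambda_ia_i=0_n$ for some $a_i\in\partial h_i(x)$ and some nonzero $\lambda\ge0$. Pairing with $z_j$ shows that $\lambda_j>0$ for every $j$, so we may take $\lambda_0=1$. Lemma 3.1 then applies to $m_{ij}:=\langle a_i,z_j\rangle$. Taking $x=\hat x$, we see that $z_1,\dots,z_k$ are linearly independent.

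Write $Zy:=\sum_{j=1}^ky_jz_j$. Convexity gives $h_i(x+Zy)-h_i(x)\ge\sum_jm_{ij}y_j$. Consequently, at every critical point $x\in W$ and for every $y\in\mathbb R^k$,

$$h_i(x+Zy)\le h_i(x)\ \text{ for } i=1,\dots,k\quad\Longrightarrow\quad y\ge0, \tag{6}$$

$$y\ge0,\ \ h_0(x+Zy)\le h_0(x)\quad\Longrightarrow\quad y=0. \tag{7}$$

*Step 2: (i) ⇒ (ii).* Shrink $W$ so that all its points are critical. Let $N$ be a subspace complementary to $\operatorname{span}\{z_1,\dots,z_k\}$, and write points as $x=\hat x+Zy+w$ with $w\in N$. Consider

$$H:W\to\mathbb R^k\times N,\qquad H(x):=(h_1(x),\dots,h_k(x),w).$$

If two points have the same image, they differ by some $Zy$, and (6), applied at both points, gives $y=0$. Thus $H$ is continuous and injective. By invariance of domain, it is a homeomorphism onto an open set. On a product $B\times B'$ of open balls centered at $H(\hat x)$, write its inverse as

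$$X(\beta,w)=\hat x+ZY(\beta,w)+w.$$

We claim that the components of $Y$ are convex. Let $(\beta,w)=\theta(\beta^1,w^1)+(1-\theta)(\beta^2,w^2)$ with $\theta\in[0,1]$, and put

$$x':=\theta X(\beta^1,w^1)+(1-\theta)X(\beta^2,w^2).$$

Then $x'=X(\beta,w)+Zy$, where

$$y=\theta Y(\beta^1,w^1)+(1-\theta)Y(\beta^2,w^2)-Y(\beta,w).$$

For $i\ge1$, convexity gives $h_i(x')\le\beta_i=h_i(X(\beta,w))$. Hence $y\ge0$ by (6), which proves the claim.

Next we show that $Y(\beta,\cdot)$ is affine. By Step 1, $X(\beta,w)$ satisfies the KKT conditions for minimizing $h_0$ subject to $h_i\le\beta_i$, $i=1,\dots,k$. So $h_0(X(\beta,w))$ is the optimal value of that problem and does not depend on $w$. If $\beta^1=\beta^2$ in the preceding computation, then $h_0(x')\le h_0(X(\beta,w))$, and (7) gives $y=0$.

Lemma 3.2, applied to each component of $Y$, now yields

$$X(\beta,w)=X(\beta,0)+Rw$$

for a linear map $R:N\to\mathbb R^n$ independent of $\beta$. This map is injective, because the $N$-component of $Rw$ is $w$. All of $h_0,\dots,h_k$ are constant on each set $X(\beta,0)+R(B')$. Therefore their subgradients on the open set $X(B\times B')$ lie in $E:=R(N)^\perp$, which has dimension $k$.

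*Step 3: (ii) ⇒ (iii).* Shrink $W$ so that all subgradients on $\overline W$ lie in $E$. Replacing each $z_j$ by its orthogonal projection onto $E$ preserves (5). By Step 1, $z_1,\dots,z_k$ is then a basis of $E$.

Write $-z_0=\sum_{j=1}^k\tau_jz_j$. With the subgradients of Step 1 at $\hat x$,

$$\sum_{j=1}^k m_{ij}\tau_j=-\langle a_i,z_0\rangle<0,\qquad i=1,\dots,k.$$

Lemma 3.1 gives $\tau\ge0$, and the $i$th inequality then excludes $\tau_i=0$. After positive rescaling, we may therefore assume that $z_0+\dots+z_k=0_n$.

Let $\ell_1,\dots,\ell_k$ be the basis of $E$ dual to $z_1,\dots,z_k$, and put $\ell_0:=0_n$. For every $a\in E$ and every $i$,

$$a=\sum_{j=0}^k\langle a,z_j\rangle\ell_j=\sum_{j\ne i}\langle a,z_j\rangle(\ell_j-\ell_i).$$

On $W$, the function $h_i$ is the maximum of its affine supports at points of $\overline W$. Thus (4) holds with the compact sets

$$A_i:=\Big\{\big(h_i(x')-\langle a,x'\rangle,\ (\langle a,z_j\rangle)_{j\ne i}\big)\ \Big|\ x'\in\overline W,\ a\in\partial h_i(x')\Big\}.$$

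The transition rates are positive by (5). □

**Remark 3.1** Convexity cannot be weakened to quasiconvexity. Near the origin of $\mathbb R^2$, the functions $h_0=-h_1=x_2/(1+x_1)$ are quasiconvex and have opposite nonzero gradients. Yet these gradients span $\mathbb R^2$ on every open set. This reflects the classical fact that not every nested family of convex sets consists of the sublevel sets of a convex function; see [17].

## 4 Metric Regularity of the Optimal Set Mapping

We now return to (1). The next theorem shows that any uniform rate of lower semicontinuity of $\widetilde{\mathcal G}$ improves to a linear rate, and it describes the programs that have such a rate.

**Theorem 4.1** *Let $\bar b$ satisfy SCQ. The following conditions are equivalent:*

(i) *$\widetilde{\mathcal F}$ is metrically regular at $(\bar b,\bar x)$; that is, $\widetilde{\mathcal G}$ has the Aubin property at $(\bar x,\bar b)$.*

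(ii) *$\widetilde{\mathcal G}$ is uniformly lsc around $(\bar x,\bar b)$.*

(iii) *The KKT indices are stable at $(\bar x,\bar b)$.*

(iv) *There are $\delta>0$ and a neighborhood $U$ of $\bar x$ such that, whenever $D\subset T^\delta$ is a minimal quasi-KKT set at some point of $U$,*

$$\dim\operatorname{span}\bigcup\big\{\partial g_t(x)\mid t\in D\cup\{0\},\ x\in U\big\}\le|D|.$$

(v) *There are $\delta>0$ and a neighborhood $U$ of $\bar x$ such that, whenever $D\subset T^\delta$ is a minimal quasi-KKT set at $x\in U$, the functions $(g_t)_{t\in D\cup\{0\}}$ form a Bellman system at $x$.*

(vi) *For all $(x,b)$ in a neighborhood of $(\bar x,\bar b)$ and every choice of $a_t\in\partial g_t(\bar x)$, $t\in T\cup\{0\}$, one has $x\in\widetilde{\mathcal F}(b)$ if and only if $z=0_n$ solves the linear program*

$$\operatorname{Inf}\ \langle a_0,z\rangle\quad\text{s.t.}\quad\langle a_t,z\rangle\le b_t-g_t(x),\ t\in T. \tag{8}$$

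*When these conditions hold,*

$$\operatorname{reg}\widetilde{\mathcal F}(\bar b\mid\bar x)=\max\{\|a\|_*\mid a\in\partial g_t(\bar x),\ t\in T^0\}, \tag{9}$$

*where $\max\emptyset:=0$.*

*Proof* Conditions (iii)–(v) are preserved when $\delta$ and $U$ are reduced. We always take $\delta<\delta_0$ and let $U\subset U_0$ be an open ball centered at $\bar x$. The implication (i) ⇒ (ii) is immediate.

*Step 1: (ii) ⇒ (iii).* Take $U$ and $V$ from Definition 2.3. Choose $\delta$ so that every parameter within distance $3\delta$ of $\bar b$ belongs to $V$ and satisfies SCQ. Shrink $U$ so that $\|g(x)-g(\bar x)\|_\infty\le\delta/8$ on $U$. Let $\eta$ correspond to $\varepsilon=\delta/2$.

Let $D\subset T^\delta$ be finite and quasi-KKT at $x\in U$, and let $x'\in U$ satisfy $\|x-x'\|<\eta$. Define

$$s:=\bar b-g(x),\qquad \varphi_r(t):=\min\{1,r\,d(t,D)\},\qquad b^r:=g(x)+\varphi_r\max\{s,\delta\},$$

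with $\varphi_r\equiv1$ if $D=\emptyset$. The point $x$ is feasible for $b^r$ with active set $D$. Hence $b^r\in\widetilde{\mathcal G}(x)$.

We have $s\ge-\delta$ on $T$. For large $r$, we also have $s\le2\delta$ wherever $\varphi_r<1$. Since $b^r-\bar b=\varphi_r\max\{s,\delta\}-s$, it follows that $\|b^r-\bar b\|_\infty\le2\delta$ for large $r$. So there are parameters $\hat b^r\in\widetilde{\mathcal G}(x')$ with $\|\hat b^r-b^r\|_\infty<\delta/2$, and they satisfy SCQ.

If $\varphi_r(t)=1$, then

$$\hat b^r_t-g_t(x')\ge\delta-\delta/2-\delta/4>0.$$

Thus all indices in $T_{\hat b^r}(x')$ lie within $1/r$ of $D$, and hence in $T^{\delta_0}$ for large $r$. By Lemma 2.1, at most $n$ of them form a quasi-KKT set at $x'$. Passing to a subsequence and applying Lemma 2.2(ii), we find that $D$ is quasi-KKT at $x'$.

Any two points of $U$ are joined by finitely many steps shorter than $\eta$, and every quasi-KKT set contains a finite one. This proves (iii).

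*Step 2: (iii), (iv) and (v) are equivalent, with the same $\delta$ and $U$.* Assume (iii). A set $D\subset T^\delta$ that is minimal quasi-KKT at one point of $U$ is so at every point of $U$. Lemma 2.2(i) and Theorem 3.1 give (v). By Lemma 2.3, the space $\operatorname{span}\bigcup_{t\in D\cup\{0\}}\partial g_t(x)$ has dimension $|D|$ and is locally constant in $x$. Since $U$ is connected, (iv) follows.

Theorem 3.1 also gives (iv) ⇒ (v).

Assume (v), and fix a finite set $D\subset T^\delta$. The points of $U$ at which $D$ is quasi-KKT form a relatively closed set, by Lemma 2.2(ii). This set is also open: at any of its points, apply Lemma 2.3 to a minimal quasi-KKT subset of $D$. It is therefore empty or equal to $U$, which proves (iii).

*Step 3: (iii) ⇒ (vi) ⇒ (i).* Put $b':=b-g(x)+g(\bar x)$. For $(x,b)$ close to $(\bar x,\bar b)$, we have $x\in U$, both $b$ and $b'$ satisfy SCQ, and $b-g(x)>0$ outside $T^\delta$.

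Suppose that $x\in\widetilde{\mathcal F}(b)$. Then $T_b(x)$ is quasi-KKT at $x$, and hence at $\bar x$. Let $D\subset T_b(x)$ be a minimal quasi-KKT set at $\bar x$. By (v) and Lemma 2.3, $-a_0\in\operatorname{cone}\{a_t\mid t\in D\}$ for every choice of subgradients. Hence $0_n$ solves (8).

Conversely, suppose that $0_n$ solves (8). Then $x\in\mathcal F(b)$ and $\bar x\in\mathcal F(b')$. For any $x'\in\mathcal F(b')$, the vector $x'-\bar x$ is feasible in (8), so

$$g_0(x')\ge g_0(\bar x)+\langle a_0,x'-\bar x\rangle\ge g_0(\bar x).$$

Thus $\bar x\in\widetilde{\mathcal F}(b')$, and $T_{b'}(\bar x)=T_b(x)$ is quasi-KKT at $\bar x$. By (iii), it is quasi-KKT at $x$, so $x\in\widetilde{\mathcal F}(b)$. This proves (vi).

Under (vi), optimality near $(\bar x,\bar b)$ depends only on $b-g(x)$. Therefore, locally, $b\in\widetilde{\mathcal G}(x)$ implies $b+g(x')-g(x)\in\widetilde{\mathcal G}(x')$. Since $g$ is locally Lipschitz, (i) follows.

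*Step 4: the modulus.* Let $\kappa$ exceed the right-hand side of (9). By (C), we can reduce $\delta$ and $U$ in (iii) so that each $g_t$, $t\in T^\delta$, is $\kappa$-Lipschitz on $U$, and $\|g(x)-g(\bar x)\|_\infty\le\delta/8$ on $U$. We use a cutoff, as in the proof of [1, Theorem 4.3]. Let $\varphi:T\to[0,1]$ be continuous, equal to $1$ on $T^{\delta/2}$ and equal to $0$ outside $T^\delta$.

Let $x,x'\in U$, and let $b\in\widetilde{\mathcal G}(x)$ satisfy SCQ and $\|b-\bar b\|_\infty\le\delta/8$. For $\hat b:=b+\varphi\,(g(x')-g(x))$ we have

$$\hat b-g(x')=\varphi\,(b-g(x))+(1-\varphi)(b-g(x')).$$

Both $b-g(x)$ and $b-g(x')$ are positive outside $T^{\delta/2}$. Hence $x'\in\mathcal F(\hat b)$ and $T_{\hat b}(x')=T_b(x)\subset T^{\delta/2}$. By (iii) and Lemma 2.1, $\hat b\in\widetilde{\mathcal G}(x')$. Since $\|\hat b-b\|_\infty\le\kappa\|x-x'\|$, we obtain "$\le$" in (9).

For the reverse inequality, let $t\in T^0$ and $a\in\partial g_t(\bar x)$. Feasibility alone gives

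$$d(\bar b,\widetilde{\mathcal G}(x'))\ge g_t(x')-\bar b_t\ge\langle a,x'-\bar x\rangle.$$

So every constant for which $\widetilde{\mathcal G}$ satisfies (2) is at least $\|a\|_*$. □

Condition (iv) holds for every linear program. It also holds for nonlinear programs that are not covered by ENC.

**Example 4.1** In Euclidean $\mathbb R^3$, let $g_0(x)=x_3$ and

$$g_1=e^{x_1}-x_3,\quad g_2=e^{-x_1}-x_3,\quad g_3=e^{x_2}-x_3,\quad g_4=e^{-x_2}-x_3.$$

Take $\bar b=(1,1,1,1)$ and $\bar x=0_3$. At every point, the minimal quasi-KKT sets are $\{1,2\}$ and $\{3,4\}$. Thus ENC fails, while $\operatorname{reg}\widetilde{\mathcal F}(\bar b\mid\bar x)=\sqrt2$. The two subsystems depend on different pairs of variables.

Adding $x_2^{2m}$ to $g_1$ destroys (iv), and hence metric regularity, for every integer $m\ge1$. So the property is not determined by the derivatives at $\bar x$ up to any fixed order.

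When $T$ is infinite, uniformity cannot be omitted from (ii), even if $\widetilde{\mathcal F}$ is single-valued and Lipschitz.

**Example 4.2** Let $n=2$, $T=[1,3]$, $g_0(x)=x_2$ and $g_t(x)=|x_1-t|-x_2$. With $\mu_\pm(b):=\max_t(\pm t-b_t)$, the unique solution is

$$\tfrac12\big(\mu_+(b)-\mu_-(b),\ \mu_+(b)+\mu_-(b)\big),$$

which is Lipschitz in $b$. Take $\bar b_t=2|t-2|$, so that $\bar x=(2,0)$ and $T^0=\{2\}$. A set is quasi-KKT at $x$ exactly when it contains indices $t'\le x_1\le t''$, possibly equal. Hence $\{2\}$ is quasi-KKT only where $x_1=2$, and the conditions of Theorem 4.1 fail.

Nevertheless, $\widetilde{\mathcal G}$ is lsc at every point $(x,b)$ of its graph with $1<x_1<3$. Indeed, put $s:=b-g(x)$ and choose active indices $t'\le x_1\le t''$. For $x'$ near $x$, let $\varepsilon$ be the larger of the values of $s$ at $\min\{t',x_1'\}$ and $\max\{t'',x_1'\}$. Then $g(x')+\max\{s-\varepsilon,0\}$ belongs to $\widetilde{\mathcal G}(x')$ and tends to $b$ as $x'\to x$.

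## 5 Normal Form and Characterization of ENC

Suppose that ENC holds. By Lemma 2.2(ii) and compactness, there are $\delta\in(0,\delta_0)$ and an open ball $U\subset U_0$ centered at $\bar x$ such that

$$\text{every minimal quasi-KKT set } D\subset T^\delta \text{ at a point of } U \text{ has } n \text{ elements}. \tag{10}$$

Condition (iv) of Theorem 4.1 is then automatic, so all the conditions of that theorem hold. In particular, the lower semicontinuity in [1, Theorem 4.3] improves to the Aubin property. Moreover, Lemma 2.3 explains why every choice of subgradients gives a KKT representation, as found in [1, Theorem 4.1].

The Bellman structure yields the following description of the whole solution mapping.

**Theorem 5.1** *Assume ENC at $(\bar x,(\bar c,\bar b))$, and write $\widetilde{\mathcal F}(b)=\{x(b)\}$ for $b$ near $\bar b$. There are $\delta>0$, a partition of $T^\delta$ into nonempty compact sets $S_1,\dots,S_m$, and vectors $u_0,\dots,u_m\in\mathbb R^n$ such that:*

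(i) *For every $\beta\in\mathbb R^m$, the linear program*

$$\operatorname{Inf}\ \langle u_0,x\rangle\quad\text{s.t.}\quad\langle u_j,x\rangle\le\beta_j,\ j=1,\dots,m, \tag{11}$$

*has a unique solution $\xi(\beta)$, and $\xi$ is Lipschitz.*

(ii) *There is a bi-Lipschitz homeomorphism $\Phi$ from an open neighborhood of $\bar b$ onto an open subset of $C(T,\mathbb R)$ such that*

$$x(b)=\xi\Big(\min_{S_1}\Phi(b),\dots,\min_{S_m}\Phi(b)\Big).$$

(iii) *There is a basis $v_1,\dots,v_n$ of $\mathbb R^n$ such that, for all $b$ near $\bar b$, the point $x(b)$ minimizes every $\langle v_i,\cdot\rangle$ over $\mathcal F(b)$. Consequently, each coordinate $\langle v_i,x(b)\rangle$ is a convex nonincreasing function of $b$ near $\bar b$.*

*Proof* Take $\delta$ and $U$ as in (10). By Step 2 in the proof of Theorem 4.1, conditions (iii) and (v) of that theorem hold with these $\delta$ and $U$. Put

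$$\mathcal B:=\{(t_1,\dots,t_n)\in(T^\delta)^n\mid\{t_1,\dots,t_n\}\text{ is quasi-KKT at }\bar x\}.$$

This set is nonempty and invariant under permutations. It is compact by Lemma 2.2(ii).

*Step 1: the partition.* Each tuple $(t_1,\dots,t_n)\in\mathcal B$ gives a Bellman system at $\bar x$, with open cones $C_0,\dots,C_n$. By (C), $\partial g_{t_i'}(x)\subset C_i$ for $(t_i',x)$ near $(t_i,\bar x)$. For such indices and points, Lemma 2.3 gives

$$-C_0\subset\operatorname{cone}\{a_1,\dots,a_n\}\quad\text{for every choice of }a_i\in\partial g_{t_i'}(x). \tag{12}$$

Since $\partial g_0(\bar x)\subset C_0$, the set $\mathcal B$ is also open in $(T^\delta)^n$.

Call $t,t'\in T^\delta$ equivalent if $(t,\tau)\in\mathcal B\Leftrightarrow(t',\tau)\in\mathcal B$ for every $\tau\in(T^\delta)^{n-1}$. Both $\mathcal B$ and its complement are compact, so there is a positive distance below which any two indices are equivalent. There are therefore finitely many classes $S_1,\dots,S_m$, and each is compact. By permutation invariance, membership in $\mathcal B$ depends only on the classes of the entries.

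Choose representatives $\hat t_j\in S_j$ and subgradients $u_j\in\partial g_{\hat t_j}(\bar x)$, $u_0\in\partial g_0(\bar x)$. We claim that, for $D\subset T^\delta$ and $x\in U$,

$$D\text{ is quasi-KKT at }x\iff-u_0\in\operatorname{cone}\{u_j\mid S_j\cap D\ne\emptyset\}. \tag{13}$$

By stability of the indices, we may take $x=\bar x$. If $D$ is quasi-KKT, it contains the entries of a tuple in $\mathcal B$. Replace them by their representatives and apply (12). Conversely, if the right-hand side holds, then the representatives involved contain the entries of a tuple in $\mathcal B$. Replace these by equivalent elements of $D$.

*Step 2: proof of (i).* Program (11) is feasible by (3), and its dual is feasible by (13). So it is solvable. By (10), $-u_0$ is not a nonnegative combination of fewer than $n$ of the vectors $u_1,\dots,u_m$. A basic dual solution therefore has $n$ positive components, associated with linearly independent vectors. Complementary slackness gives uniqueness of the primal solution.

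For each dual feasible basis, $\xi$ is linear on the closed polyhedral cone of those $\beta$ for which the basis is primal feasible. These finitely many cones cover $\mathbb R^m$, so $\xi$ is Lipschitz.

*Step 3: proof of (ii).* By Tietze's theorem, there is a continuous map $t\mapsto\alpha_t\in\mathbb R^n$ on $T$ that equals $u_j$ on $S_j$. For $x\in\mathbb R^n$ and $p\in C(T,\mathbb R)$, define

$$(Lx)_t:=\langle\alpha_t,x\rangle,\qquad\Xi(p):=\xi\Big(\min_{S_1}p,\dots,\min_{S_m}p\Big).$$

The map $\Xi$ is Lipschitz and satisfies

$$\Xi(p+Lx)=\Xi(p)+x. \tag{14}$$

By (13), $\Xi(p)=0_n$ exactly when $p\ge0$ on $T^\delta$ and the zeros of $p$ in $T^\delta$ form a quasi-KKT set at the points of $U$. Near $(\bar x,\bar b)$, the function $b-g(x)$ is positive outside $T^\delta$. Lemma 2.1 therefore gives, locally,

$$x=x(b)\iff\Xi(b-g(x))=0_n. \tag{15}$$

Now put

$$\Phi(b):=b-g(x(b))+Lx(b),\qquad\Psi(p):=p-L\Xi(p)+g(\Xi(p)).$$

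The map $\Phi$ is Lipschitz near $\bar b$ by Theorem 2.1, and $\Psi$ is locally Lipschitz. Equations (14) and (15) give $\Xi(\Phi(b))=x(b)$, and hence $\Psi(\Phi(b))=b$.

For $p$ near $\Phi(\bar b)$, let $x:=\Xi(p)$ and $b:=\Psi(p)$. Then $(x,b)$ is near $(\bar x,\bar b)$, and $\Xi(b-g(x))=\Xi(p-Lx)=0_n$. So $x=x(b)$ and $\Phi(\Psi(p))=p$. This proves (ii).

*Step 4: proof of (iii).* Cover $\mathcal B$ by finitely many of the neighborhoods on which (12) holds. The intersection of the corresponding cones $C_0$ is open and contains $\partial g_0(\bar x)$. Choose a basis $v_1,\dots,v_n$ in it.

For $b$ near $\bar b$, the set $T_b(x(b))$ contains the entries of a tuple in $\mathcal B$. By (12), $x(b)$ satisfies the KKT conditions for each objective $\langle v_i,\cdot\rangle$. Hence $\langle v_i,x(b)\rangle$ is the optimal value of a convex program with right-hand side $b$, and such a value is convex and nonincreasing in $b$. □

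**Remark 5.1** For affine $f$, part (iii) also follows from [1, Lemma 3.1]. In general, it shows that under ENC the solution has one-sided directional derivatives at every $b$ near $\bar b$. Step 1 shows that the entries of a tuple in $\mathcal B$ lie in different classes. Thus ENC forces $T^0$ to have at least $n$ connected components.

We can now state exactly which stability property ENC expresses. No constraint qualification is assumed in the next theorem.

**Theorem 5.2** *The following conditions are equivalent:*

(i) *ENC holds at $(\bar x,(\bar c,\bar b))$.*

(ii) *$\mathcal F^*$ has the Aubin property at $((\bar c,\bar b),\bar x)$, and $\widetilde{\mathcal G}$ has the Aubin property at $(\bar x,\bar b)$.*

(iii) *$\widetilde{\mathcal F}(b)$ is a singleton for every $b$ near $\bar b$, and $\widetilde{\mathcal G}$ is uniformly lsc around $(\bar x,\bar b)$.*

(iv) *There are a Banach space $\mathcal X$ and a bi-Lipschitz homeomorphism $\Theta=(\Theta_1,\Theta_2)$ from an open neighborhood of $\bar b$ onto an open subset of $\mathbb R^n\times\mathcal X$ such that $\widetilde{\mathcal F}(b)=\{\Theta_1(b)\}$ on that neighborhood.*

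*Proof* The implications (i) ⇒ (ii) ⇒ (iii) follow from Theorems 2.1 and 4.1 and from (10).

(iii) ⇒ (i). The parameter $\bar b-\varepsilon$ is feasible for small $\varepsilon>0$, so $\bar b$ satisfies SCQ. Suppose that $D\subset T^0$ is a minimal quasi-KKT set at $\bar x$ with $|D|<n$. By Theorem 4.1(iv), the functions $g_t$, $t\in D\cup\{0\}$, are all constant on a nontrivial segment through $\bar x$.

For $x\ne\bar x$ on this segment, put $b:=\max\{\bar b,g(x)\}$. Both $x$ and $\bar x$ are feasible for $b$, and $D\subset T_b(\bar x)$. So $\bar x$ is optimal, and so is $x$, because $g_0(x)=g_0(\bar x)$. Since $b\to\bar b$ as $x\to\bar x$, this contradicts uniqueness.

(i) ⇒ (iv). With the notation of the previous proof, let $\mathcal X:=C(T,\mathbb R)/L(\mathbb R^n)$. By (14), $p-L\Xi(p)$ depends only on the class $[p]$, and it is Lipschitz in the quotient norm. Hence $p\mapsto(\Xi(p),[p])$ is a bi-Lipschitz map onto $\mathbb R^n\times\mathcal X$, with inverse

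$$(x,[p])\mapsto p-L\Xi(p)+Lx.$$

Its composition with $\Phi$ is the required map $\Theta$.

(iv) ⇒ (iii). Let $b\in\widetilde{\mathcal G}(x)$ be near $\bar b$, and let $x'$ be near $\bar x$. The parameter $\Theta^{-1}(x',\Theta_2(b))$ belongs to $\widetilde{\mathcal G}(x')$, and its distance from $b$ is at most a fixed multiple of $\|x-x'\|$. □

**Remark 5.2** If $f$ is strictly convex, $g_0$ is constant on no segment. In that case, under SCQ, the metric regularity of $\widetilde{\mathcal F}$ is by itself equivalent to ENC.

## 6 The Case of Finitely Many Constraints

When $T$ is finite, ordinary lower semicontinuity suffices in Theorem 4.1, and only the nominal KKT sets need to be inspected. Moreover, stability of the inverse mapping forces stability of the optimal set itself.

Let $\vartheta(b)$ be the optimal value of $\mathrm P(\bar c,b)$. Under SCQ, this convex function is bounded above near $\bar b$ and finite at $\bar b$, so it is Lipschitz near $\bar b$. For such $b$, define

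$$\phi_b(x):=\max\Big\{g_0(x)-\vartheta(b),\ \max_{t\in T}\big(g_t(x)-b_t\big)\Big\}.$$

This function has infimum $0$, and its zero set is $\widetilde{\mathcal F}(b)$.

**Theorem 6.1** *Let $T$ be finite and let $\bar b$ satisfy SCQ. Each of the following conditions is equivalent to those of Theorem 4.1:*

(a) *$\widetilde{\mathcal G}$ is lsc at every point of its graph near $(\bar x,\bar b)$.*

(b) *For every minimal quasi-KKT set $D\subset T^0$ at $\bar x$, the functions $(g_t)_{t\in D\cup\{0\}}$ form a Bellman system at $\bar x$.*

*These conditions imply the Aubin property of $\widetilde{\mathcal F}$ at $(\bar b,\bar x)$, and also:*

(c) *There is $\kappa>0$ such that $d(x,\widetilde{\mathcal F}(b))\le\kappa\,\phi_b(x)$ for all $(x,b)$ near $(\bar x,\bar b)$.*

*If $f$ and all the $g_t$ are differentiable, then (c) is equivalent to (a) and (b).*

*Proof* For small $\delta$ we have $T^\delta=T^0$. By Lemma 2.2(ii), a subset of $T^0$ that is not quasi-KKT at $\bar x$ is not quasi-KKT at nearby points either. So stability of the indices reduces to the following property.

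**(P)** Every $D\subset T^0$ that is quasi-KKT at $\bar x$ is quasi-KKT at all nearby points.

Theorem 3.1 gives (P) ⇔ (b), and Theorem 4.1 gives (P) ⇒ (a).

Assume (a), and let $D$ be as in (P). For small $\varepsilon>0$, put $b_t:=\bar b_t$ on $D$ and $b_t:=\bar b_t+\varepsilon$ elsewhere. Then $b\in\widetilde{\mathcal G}(\bar x)$. By (a), every point close enough to $\bar x$ is optimal for a parameter that satisfies SCQ and has no active index outside $D$. Lemma 2.1 gives (P).

Next assume (P). For $I\subset T^0\cup\{0\}$, write $K_I(x):=\operatorname{co}\bigcup_{t\in I}\partial g_t(x)$. On a small closed ball $U'$ centered at $\bar x$, each such $I$ is critical everywhere or nowhere. By (C) and compactness, there is $\gamma>0$ such that, for the noncritical sets $I$ and all $x\in U'$, every element of $K_I(x)$ has dual norm greater than $\gamma$. We may also assume that $g_t(x)<b_t$ for $t\notin T^0$, $x\in U'$ and $b$ near $\bar b$.

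Let $x'$ minimize the coercive function $\phi_b+\gamma\|\cdot-x\|$. Then $\gamma\|x'-x\|\le\phi_b(x)$, so $x'\in U'$ when $(x,b)$ is near $(\bar x,\bar b)$. We have $\partial\phi_b(x')=K_I(x')$ for some $I\subset T^0\cup\{0\}$, and this set contains a vector of dual norm at most $\gamma$. Hence $I$ is critical, $x'$ minimizes $\phi_b$, and $x'\in\widetilde{\mathcal F}(b)$. This proves (c) with $\kappa=1/\gamma$.

The Aubin property follows from (c), because $x\in\widetilde{\mathcal F}(b')$ implies

$$\phi_b(x)\le\max\{|\vartheta(b)-\vartheta(b')|,\ \|b-b'\|_\infty\}.$$

Finally, assume (c) and differentiable data. Let $D$ be as in (P), with multipliers $\lambda_t\ge0$ at $\bar x$. The convex function $\Lambda:=g_0+\sum_{t\in D}\lambda_tg_t$ is continuously differentiable, and $\nabla\Lambda(\bar x)=0_n$. Fix a small $\varepsilon>0$. For $x$ near $\bar x$, put $b_t:=g_t(x)$ on $D$ and $b_t:=\bar b_t+\varepsilon$ elsewhere. Then $x$ is feasible and $T_b(x)=D$. By (c), there is $x'\in\widetilde{\mathcal F}(b)$ with

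$$\|x-x'\|\le\kappa\big(g_0(x)-g_0(x')\big)\le\kappa\big(\Lambda(x)-\Lambda(x')\big)\le\kappa\|\nabla\Lambda(x)\|_*\|x-x'\|.$$

For $x$ close enough to $\bar x$, this forces $x=x'$. Lemma 2.1 now gives (P). □

**Remark 6.1** Condition (c) is weak sharp minimality in the sense of [18], required locally and uniformly in the right-hand side. For linear programs it follows from Hoffman's lemma, and for smooth data the sufficiency of conditions of CPLD type is treated in [14]. Theorem 6.1 identifies all differentiable convex programs with finitely many constraints and SCQ that share this property of linear programs.

We end with a statement of Sard type, in the sense of category. Unlike the results of [19], it requires no tameness of the data. It is informative when the set of attainable solutions has nonempty interior.

**Corollary 6.1** *Let $T$ be finite. There is a closed nowhere dense set $\Sigma\subset\mathbb R^n$ such that $\widetilde{\mathcal F}$ is metrically regular at $(b,x)$ whenever $b$ satisfies SCQ and $x\in\widetilde{\mathcal F}(b)\setminus\Sigma$. If $f$ is strictly convex, ENC holds at every such point $(x,(\bar c,b))$.*

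*Proof* For each $I\subset T\cup\{0\}$, the set of points at which $I$ is critical is closed, by (C). Let $\Sigma$ be the union of the boundaries of these finitely many sets. It is closed and nowhere dense. By Lemma 2.2(i), property (P) holds at every pair $(x,b)$ in the statement. Apply Theorem 6.1 and Remark 5.2. □
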